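# CERTIFIED KEY COMPRESSION FOR ROTARY MEMORIES AT NEAR-OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compressed KV cache is *certified* if every attention logit it returns is within $\varepsilon$ of the true one, for all allowed keys and queries and at every offset below a horizon $T$. We determine how many bits this requires under rotary position embeddings (RoPE), up to half a bit per coordinate and lower-order terms, and we reach that accuracy in polynomial time.

Let keys range over an $r$-dimensional ellipsoid, and queries over a compact set on which linear functions can be maximized efficiently. For every spectrum, every summary of the cache needs $R_0-O(\log r)$ bits per key, where $R_0$ is an explicit entropy deficit. We construct a code that uses $(1+\eta)\big(R_0+\frac r2\log_2(1+D)\big)$ bits plus a logarithmic term. Here $D\le1$ is the relative mean-square size of an admissible error. For fixed $\eta>0$, the randomized encoder runs in time polynomial in the dimensions, the precision and $T$. It never emits an uncertified record. The term $\frac r2\log_2(1+D)$ is sharp in the worst case for decoders that do not depend on the query set.

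In head dimension $d$, any $N\ge d\log d$ consecutive entries can be scored exactly from their latent coordinates in $O(Nr\log d)$ operations, against $O(Nrd)$ for direct key reconstruction. For an unbounded horizon, with full-rank keys, ellipsoidal queries and rationally independent frequencies, a band-weighted Euclidean certificate captures the volume of the exact one to within $0.55$ bits per coordinate. The guarantees concern the logits of one layer, and running times count exact arithmetic operations.

## 1 INTRODUCTION

Each decoding step scores a new query against every cached key, so an error made in compressing a key recurs at all later reads. The rotary associative memory (RoAM) analysis of Anonymous (2026) bounds this error in advance. Since position acts by rotations, an edit $\delta$ moves a logit by at most $\|q\|\|\delta\|$ at any offset. A read whose margin exceeds twice this bound keeps its top entry.

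The audit in that paper shows how far deployed compressors are from such a guarantee. For three methods, the median certified fraction of long-range reads is at most 2.1%, although the top entry survives on 87% to 94% of them. An audit cannot tell whether the fault lies with the bound, with the compressors, or with the demand for a guarantee.

We fix the guarantee first and ask for the smallest cache that meets it. There are three obstacles. The admissible errors form an intersection of $T$ convex bodies, which can be far from every ellipsoid. Random coding handles such a body, but searches exponentially many codewords. Finally, an economical code stores keys in a basis that mixes frequency bands. Such a basis does not commute with the rotation (Anonymous, 2026, Theorem 2), which appears to force reconstruction of every key at every read.

We make four **contributions**.

- A lower bound on the size of every certified cache, including those with joint coding across tokens and nonlinear readers. Certificates based on a quadratic norm of the error can exceed the optimum by an unbounded number of bits per coordinate.
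- A polynomial-time code that matches the lower bound to within $\frac12\log_2(1+D)$ bits per coordinate, up to a factor $1+\eta$ and a logarithmic term. It follows from a general theorem: random coding into a convex set can be done efficiently, with a decoder that does not know the set.
- An exact read algorithm for latent caches under full RoPE. On long caches it is slower than the position-free read by a factor $O(\log d)$.
- A certificate for unbounded horizons with one weight per band, computed from the checkpoint. It has near-optimal volume for rationally independent spectra.

## 2 Certified Rotary Memories

### 2.1 Setup and Notation

**Representation.** Identify $\mathbb R^d$ with $\mathbb C^{d/2}$ and call the complex coordinates *bands*. For a spectrum $\Theta=(\theta_m)$, the rotation $\rho(L)$ multiplies band $m$ by $e^{i\theta_mL}$.

**Keys and queries.** A pre-rotation key is $k=Uz$, where $U\in\mathbb R^{d\times r}$ and $r\ge2$. Its *latent* $z$ lies in $\mathcal Z=\{z:\|z\|^2\le r\}$. Queries lie in a compact set $Q$. The logit at offset $L$ is
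$$s(q,z,L)=\langle q,\rho(-L)Uz\rangle .$$
In a pre-normalized block the weights supply both sets, since keys and queries are affine images of vectors in a ball. A key bias is known to the reader and cancels from every error. A *head* is a tuple $(\Theta,U,Q,T,\varepsilon)$.

**Summaries.** A *summary* of $N$ entries is any map $\mathcal Z^N\to\{0,1\}^M$. It is *certified* if some reader, given the $M$ bits and $(j,q,L)$, returns $s(q,z_j,L)$ to within $\varepsilon$. This must hold for all caches, all $j\le N$, all $q\in Q$ and all integers $0\le L<T$. Both maps may depend on the head and may take unlimited time. The *certified rate* $R^*$ is the infimum of $M/N$ over all $N$ and all certified summaries. A certified summary preserves the top entry of every such read with margin above $2\varepsilon$.

**Computation.** We count exact real operations, including evaluations of the Gaussian quantile function. The standard Gaussian measure is $\gamma$, and $h$ denotes differential entropy in nats.

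### 2.2 The Exact Certificate

Replacing $z$ by $z+\delta$ keeps every logit within tolerance exactly when $\delta$ lies in
$$K=\{\delta\in\mathbb R^r:\ |s(q,\delta,L)|\le\varepsilon\ \text{ for all }q\in Q,\ 0\le L<T\}. \tag{1}$$
This set is closed, convex and symmetric, and contains a ball about the origin. For finite $T$, maximizing $2T$ linear functions over $Q$ either confirms $\delta\in K$ or produces a separating hyperplane. We call this one *evaluation* of the certificate. When several heads share a latent, $K$ is the intersection of their sets, and Theorems 1 and 3 apply unchanged.

**Derived objects.** Let $\nu$ be the law of maximum entropy on $K$ subject to $\mathbb E\|\delta\|^2\le r$; Appendix A.1 constructs it. Define
$$R_0=\frac r2\log_2(2\pi e)-\frac{h(\nu)}{\ln2},\qquad D=\frac1r\,\mathbb E_\nu\|\delta\|^2\le1. \tag{2}$$
When $D<1$, the law $\nu$ is uniform on $K$ and $h(\nu)=\ln\operatorname{vol}K$.

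## 3 The Certified Rate

**Theorem 1** (Lower bound for all summaries)**.** *For every head, including those with $T=\infty$,*
$$R^*\ge R_0-\tfrac12\log_2r-1 .$$
*If $K$ is bounded, then also $R^*\ge\log_2(\operatorname{vol}\mathcal Z/\operatorname{vol}K)$.*

A reader need not reconstruct any key, so two latents with the same summary are only known to differ by an element of $2K$. A symmetrization removes this factor of two.

The bound $\|q\|\|\delta\|$ replaces $K$ by an inscribed ellipsoid. Call a per-key code *quadratically certified* if the latents assigned to each record lie in a translate of some ellipsoid contained in $K$.

**Proposition 1** (Cost of quadratic certificates)**.** *Let $r=d$, $U=I$ and $\varepsilon=1$. Let $Q$ consist of one unit vector with equal energy in all bands. Suppose the $d$ numbers $\pm\theta_m$ are at least $4\pi/T$ apart modulo $2\pi$. Then every quadratically certified code needs $\frac d2\log_2\frac d2$ bits per key, whereas*
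$$R_0\le\tfrac d2\log_2(2e\ln4T)+1.$$

The geometric spectrum $\theta_m=b^{-2(m-1)/d}$ with $b\ge2$ meets the hypothesis at $T=\lceil4\pi bd\rceil$. For fixed $b$ and growing $d$, a quadratic certificate then costs about $\frac12\log_2d$ bits per coordinate, while the code of the next section uses $O(\log\log d)$. Appendix A contains the proofs.

## 4 Writing at the Certified Rate

A list of about $1/\gamma(C)$ Gaussian samples is likely to contain a point of $C$, and the index of that point takes $\log_2(1/\gamma(C))$ bits. For convex $C$, nearly the same length is attainable without the list.

**Theorem 2** (Efficient coding into convex sets)**.** *Let $\eta\in(0,1)$ and let $\ell\ge\max(n,2)$ be an integer. Fix at most $2^\ell$ pairs $(C,C^+)$ of subsets of $\mathbb R^n$. In each pair, $C$ is closed and convex, $\gamma(C)\ge2^{-\ell}$, and $C^+$ contains every point within $2^{-\ell}$ of $C$.*

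*A uniformly random table of $\ell^{O(1/\eta)}$ bits defines a decoder. With probability at least $1-2^{-\ell}$ over the table, the following holds for every pair. Given a separation oracle for $C$ and a membership oracle for $C^+$, a randomized encoder uses $\ell^{O(1/\eta)}$ operations and oracle calls. Any record it outputs decodes to a point of $C^+$. With probability at least $1-2^{-\ell}$, it outputs one of length at most*
$$(1+\eta)\log_2\frac1{\gamma(C)}+O(\eta^{-1}\log\ell).$$
*Decoding takes $O(n+\text{record length})$ operations.*

We call the construction a *splice code*. Each row of the table holds the binary digits of one Gaussian sample, and a codeword is assembled from segments of different rows. Along a random row, the conditional probability of $C$ is a martingale that can at most double at each digit. Consequently, about one row in $G$ multiplies that probability by $G$, and naming the row costs about $\log_2G$ bits. Convexity lets the encoder recognize such a row in polynomial time.

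Our main result applies this code to the certificate (1).

**Theorem 3** (Near-optimal certified compression)**.** *Let $\eta\in(0,1)$ and let $\ell\ge r$ be an integer. Fix at most $2^\ell$ heads of latent dimension $r$ and finite horizon, each with a set $K$ containing the ball of radius $2^{-\ell}$. With probability at least $1-2^{-\ell}$, one random table of $\ell^{O(1/\eta)}$ bits gives a code with the following properties, for every such head and every $z\in\mathcal Z$.*

*(i)* Soundness: *every record the encoder outputs decodes to some $\hat z\in z+K$.*

*(ii)* Rate: *with probability at least $1-2^{-\ell}$ over its own coins, the encoder outputs a record of length at most*
$$(1+\eta)\Big(R_0+\frac r2\log_2(1+D)\Big)+O(\eta^{-1}\log\ell). \tag{3}$$
*By Theorem 1, the same bound holds with $R^*$ in place of $R_0$.*

*(iii)* Time: *encoding takes $\ell^{O(1/\eta)}$ operations and certificate evaluations. Decoding takes $O(r+\text{record length})$ operations and uses nothing about the head.*

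Each key is encoded alone, on arrival, yet $R^*$ allows arbitrary processing of the whole cache. If admissible errors have at most a quarter of the latent radius, then $D\le1/16$ and the excess $\frac12\log_2(1+D)$ is below $0.044$ bits per coordinate. This excess is the exact price of a decoder that ignores the head.

**Proposition 2** (Sharpness)**.** *Fix $D_0\in(0,1]$. For large even $r$, there are $2^{O(r\log r)}$ heads with $T=1$ and $D\le D_0$ that differ only by a rotation of $Q$ and have the following property. Any single decoder that can produce a point of $z+K$, for each of these heads and each $z\in\mathcal Z$, needs records of length*
$$R^*+\tfrac r2\log_2(1+D_0)-O(\log r).$$
*The implied constant depends on $D_0$.*

An additive bound says little at rates far below one bit per coordinate. For Gaussian latents there is a multiplicative bound at a larger tolerance.

**Corollary 1** (Low rates)**.** *Let the $N$ latents be jointly Gaussian with known mean and known nonsingular covariance. Suppose some $M$-bit summary is certified at tolerance $\varepsilon$ on an event of probability $1-\alpha$. Let $\ell\ge\max(Nr,\,M+\log_2\frac1\alpha)$ be large enough that $\eta K^N$, in whitened coordinates, contains the ball of radius $2^{-\ell}$. With probability at least $1-2\alpha-2^{1-\ell}$, a splice code for the whole cache outputs a record certified at tolerance $(2+\eta)\varepsilon$, of length at most $(1+\eta)(M+\log_2\frac1\alpha)+O(\eta^{-1}\log\ell)$.*

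Appendix B contains the proofs.

## 5 Reading Without Reconstruction

Without RoPE, the reader forms $U^\top q$ once and scores $N$ latents in $O(Nr)$ further operations. With RoPE, the vector $U^\top\rho(L)q$ differs from entry to entry. Forming it directly, or reconstructing each key, costs $O(Nrd)$. This is why latent attention confines RoPE to a separate channel (DeepSeek-AI, 2024). The following theorem reduces the factor $d$ to $\log d$.

**Theorem 4** (Absorbed reads under RoPE)**.** *Let $\hat z_1,\dots,\hat z_N\in\mathbb R^r$ occupy consecutive positions. For every spectrum and every $U$, all $N$ logits of a query can be computed exactly in*
$$O(Nr\log d+rd\log^2d)$$
*arithmetic operations, with no additional data stored per entry.*

As a function of the address, each coordinate of $U^\top\rho(L)q$ is a sum of $d/2$ sinusoids. Consecutive values of such a sum can be generated in bl/-wise batches by fast polynomial multiplication. The theorem applies to any low-rank cache, including one written by Theorem 3. Appendix C contains the proof.

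## 6 Unbounded Horizons

Theorem 3 inspects every offset below $T$. When $T=\infty$ and the rotations fill the torus of band phases, their symmetry makes this unnecessary.

Let $r=d$, let $U$ be invertible, and let $Q=\{Wx:\|x\|\le1\}$. Write $W_m$ for the two rows of $W$ in band $m$, and assume each $W_m\ne0$. Let $y$ solve the convex program
$$\text{maximize }\sum_m\ln y_m\quad\text{subject to}\quad\sum_my_mW_m^\top W_m\preceq I. \tag{4}$$
Put $w_m=1/y_m$ and $E=\{\delta:\sum_mw_m|(U\delta)_m|^2\le\varepsilon^2\}$. The corresponding rate is
$$R_E=\log_2\frac{\operatorname{vol}\mathcal Z}{\operatorname{vol}E}=d\log_2\frac{\sqrt d}{\varepsilon}+\log_2|\det U|+\sum_m\log_2w_m .$$

**Theorem 5** (One weight per band)**.** *Let $T=\infty$.*

*(i) For every spectrum, $E\subseteq K$.*

*(ii) If $\theta_1,\dots,\theta_{d/2},2\pi$ are linearly independent over $\mathbb Q$, then $\operatorname{vol}K\le(\pi e/4)^{d/2}\operatorname{vol}E$. Hence $R^*\ge R_E-0.55\,d$.*

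*(iii) Suppose the uniform law on $E$ has second moment $dD_E\le d$. Then Theorem 3, run on $E$ in place of $K$, certifies all offsets with $(1+\eta)\big(R_E+\frac d2\log_2(1+D_E)\big)+O(\eta^{-1}\log\ell)$ bits.*

The hypothesis of (ii) holds for $b=5\times10^5$ and $d=128$, because $x^{64}-b$ is irreducible and $\pi$ is transcendental. It fails at $d=128$ for $b=10^4$ and $b=10^6$. Appendix D contains the proof.

## 7 Related Work

**Cache compression.** The position-uniform certificate and the query bound from the weights are due to Anonymous (2026). Wei et al. (2026) and the preprint *Loose Bounds Move Bytes* (2026) certify reads of a quantized cache at run time. Zandieh et al. (2025), Laus et al. (2026) and Liang et al. (2026) design codes for expected distortion, the last by allocating bits across RoPE bands. We know of no earlier polynomial-time code with a near-optimal rate under (1), or under an arbitrary norm.

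**Source coding.** Theorem 1 adapts the Shannon (1959) lower bound to summaries without a reconstruction. Half-bit losses from additive test channels are familiar from Ziv (1985) and Zamir & Feder (1992). Harbuzova et al. (2026) prove nonconstructively that, for Gaussian sources and quadratic metrics, ignorance of the metric costs a decoder at most $0.11$ bits per coordinate. Theorem 3 and Proposition 2 treat worst-case inputs and all seminorms, with an efficient encoder and a sharp constant.

Communicating a sample at the cost of its relative entropy is due to Harsha et al. (2010). Flamich et al. (2020) split that cost into small stages, and Jerrum et al. (1986) guide a search by approximate counts of prefixes. Theorem 2 combines these ideas with a stopping argument that bounds the work of every stage.

**Reads and certificates.** Palu (Chang et al., 2024) reconstructs low-rank keys at each read, and Gao et al. (2026) avoid reconstruction by approximating the scores. Alman & Song (2025) use Fourier transforms to approximate a full RoPE attention computation with bounded entries. The subroutine behind Theorem 4 is classical transposed Vandermonde multiplication (Canny et al., 1989); our contribution is its use for exact latent reads. The Gaussian step in Theorem 5 comes from the little Grothendieck inequality (see Pisier, 2012).

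## 8 Conclusion

The cost of certifying a rotary memory is governed by one convex set, determined by the weights, the spectrum, the horizon and the tolerance. Its entropy bounds the size of every certified summary. A splice code nearly attains that bound, and the resulting cache can be read without reconstructing its keys.

**Limitations.** The encoder's running time has high degree, and we claim no practical speedup. Theorem 4 is an exact-arithmetic statement and does not address floating-point stability. The certificate covers logits, not values or the propagation of errors across layers. Outside Corollary 1, optimality is measured over the whole key ellipsoid, and real keys may occupy less of it. We do not know whether an efficient decoder that knows the head can remove the $D$ term from (3).

## A The Certified Rate

### A.1 The maximum-entropy error

Let $F(\lambda)=\int_Ke^{-\lambda\|x\|^2/2}dx$. Let $\nu_\lambda$ be the law on $K$ with density $e^{-\lambda\|x\|^2/2}/F(\lambda)$.

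The second moment of $\nu_\lambda$ is continuous for $\lambda>0$ and tends to zero as $\lambda\to\infty$. If $K$ is bounded, it is also continuous at $\lambda=0$. If $K$ is unbounded, then $K$ is invariant under translation along some line, so the second moment is at least $1/\lambda$.

Take $\lambda=0$ if $K$ is bounded and $\nu_0$ has second moment at most $r$. Otherwise take $\lambda>0$ with second moment exactly $r$. In both cases $\nu=\nu_\lambda$ is centered and
$$h(\nu)=\ln F(\lambda)+\lambda r/2. \tag{5}$$

Nonnegativity of relative entropy gives, for $X$ supported on a set $A$ and any point $c$,
$$h(X)\le\ln\int_Ae^{-\lambda\|x-c\|^2/2}dx+\frac\lambda2\,\mathbb E\|X-c\|^2. \tag{6}$$
Taking $A=K$ and $c=0$ shows that $\nu$ has maximum entropy, as required in (2).

### A.2 Proof of Theorem 1

*Proof.* Fix a certified summary. Replace each of its fibers by its closure in $\mathcal Z^N$, and label each cache by the first closed fiber containing it. This label $\sigma$ is measurable and takes at most $2^M$ values.

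Let $A$ be the projection of a closed fiber onto entry $j$. Caches in the same original fiber receive the same answers, so their logits differ by at most $2\varepsilon$. This passes to the closure, giving $A-A\subseteq2K$.

For any $c$, set
$$f(x)=\mathbf 1_{A-c}(x)\,e^{-\lambda\|x\|^2/2},\qquad g(x)=\mathbf 1_K(x)\,e^{-\lambda\|x\|^2/2}.$$
If $f(x)f(-x')>0$, then $(x+x')/2\in(A-A)/2\subseteq K$. By convexity of the squared norm, $g\big((x+x')/2\big)\ge\sqrt{f(x)f(-x')}$. The Prékopa–Leindler inequality therefore gives
$$\int_Ae^{-\lambda\|x-c\|^2/2}dx\le F(\lambda). \tag{7}$$

Let $Z_1,\dots,Z_N$ be independent and uniform on $\mathcal Z$. Apply (6) and (7) conditionally on $\sigma$, with $c=\mathbb E[Z_j\mid\sigma]$. The average conditional variance is at most $\mathbb E\|Z_j\|^2\le r$, so
$$h(Z_j\mid\sigma)\le\ln F(\lambda)+\lambda r/2 .$$
By independence,
$$M\ln2\ge I(Z_1,\dots,Z_N;\sigma)\ge\sum_jI(Z_j;\sigma)\ge N\big(\ln\operatorname{vol}\mathcal Z-\ln F(\lambda)-\lambda r/2\big).$$

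This holds for every $\lambda\ge0$ with $F(\lambda)<\infty$. The choice $\lambda=0$ gives the volume bound. For the other bound, use (5) and Stirling's estimate
$$\operatorname{vol}\mathcal Z=\frac{(\pi r)^{r/2}}{\Gamma(r/2+1)}\ge\frac{(2\pi e)^{r/2}}{2\sqrt r}. \tag{8}$$
□

### A.3 Proof of Proposition 1

*Proof.* Montgomery & Vaughan (1974) show that frequencies $\alpha_i$ separated by $\Delta$ modulo $2\pi$ satisfy
$$\sum_{L=0}^{T-1}\Big|\sum_ic_ie^{\mathrm i\alpha_iL}\Big|^2\ge\Big(T-\frac{2\pi}\Delta\Big)\sum_i|c_i|^2 .$$
Put $\phi_L=\rho(L)q$. The function $L\mapsto\langle\phi_L,\delta\rangle$ has frequencies $\pm\theta_m$, and the squared moduli of its coefficients sum to $\|\delta\|^2/d$. Hence $T^{-1}\sum_L\phi_L\phi_L^\top\succeq I/(2d)$.

An ellipsoid in $K$ remains in $K$ when centered, by symmetry and convexity. Write it as the image of the unit ball under a matrix $S$. Then $\|S^\top\phi_L\|\le1$ for each $L$. Averaging gives $\|S\|_F^2\le2d$, and so $|\det S|\le2^{d/2}$. By volume, covering $\mathcal Z$ takes at least $(d/2)^{d/2}$ translates of such ellipsoids.

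Next let $X\sim\mathcal N(0,vI)$ with $v=1/(2\ln4T)$. A union bound gives $\Pr(X\in K)\ge\frac12$. Conditioned on this event, $X$ has second moment at most $2vd\le d$ and density at most $2(2\pi v)^{-d/2}$. Thus $h(\nu)\ge\frac d2\ln(2\pi v)-\ln2$, which is the stated bound on $R_0$. □

## B Writing at the Certified Rate

We use the following standard algorithmic result.

**Gaussian volume estimation.** Given a separation oracle for a convex set $C\subseteq[-a,a]^n$ and numbers $\zeta,\alpha\in(0,1)$, one can estimate $\gamma(C)$ to within $\gamma(C)/4+\zeta$, with probability at least $1-\alpha$. The number of operations and oracle calls is polynomial in $n$, $a$, $\log(1/\zeta)$ and $\log(1/\alpha)$.

Indeed, the shallow-cut ellipsoid method either shows that $\operatorname{vol}C\le\zeta$ or rounds the body (Grötschel et al., 1988). In the latter case one integrates the log-concave Gaussian density over it (Dyer et al., 1991; Applegate & Kannan, 1991).

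### B.1 Proof of Theorem 2

*Proof.* **Digits.** Intersect $C$ with $[-a,a]^n$, where $a=3\sqrt\ell$. The discarded mass is at most $2ne^{-9\ell/2}\le2^{-\ell-1}$. The resulting set $C'$ therefore has $\gamma(C')\ge\gamma(C)/2$.

Divide the line into $2^{15\ell}$ intervals of equal Gaussian mass, label them in order in binary, and represent each by its median. On $[-a-1,a+1]$ the Gaussian density is at least $e^{-8\ell-1}$. Hence an interval meeting $[-a,a]$ has length at most $2^{-15\ell}e^{8\ell+1}\le2^{-2\ell}$.

Concatenating the labels of the $n$ coordinates gives strings of length $P=15n\ell$. Each string names a cell and its representative. A cell meeting $C'$ has diameter at most $\sqrt n\,2^{-2\ell}\le2^{-\ell}$, so its representative lies in $C^+$.

Each prefix $u$ names a box of Gaussian measure $2^{-|u|}$. Define
$$p(u)=2^{|u|}\,\gamma\big(C'\cap\operatorname{box}(u)\big)\in[0,1].$$
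Then $p(u)=\frac12\big(p(u0)+p(u1)\big)$. In particular, one additional digit at most doubles $p$.

**The stopping argument.** Set $G=4\ell^{\lceil18/\eta\rceil}$. Fix a prefix $u$ with $|u|<P$ and $p(u)>0$. Append fair random bits, stopping when $p$ first reaches $Gp(u)$ or the length reaches $P$.

The stopped value has mean $p(u)$ and is at most $2Gp(u)$. It is therefore positive with probability at least $1/(2G)$. In that event, at least one of the following holds:

- (a) the full string has $p>0$, so its representative lies in $C^+$;
- (b) an extension of length below $P$ has $p\ge Gp(u)$.

**The table.** Draw $J=4G(P+\ell)$ independent rows of $P$ fair bits. A row extends $u$ by supplying the digits after position $|u|$. For a fixed pair $(C,C^+)$ and a fixed $u$, the probability that no row gives (a) or (b) is at most $e^{-2(P+\ell)}$.

There are at most $2^{\ell+P}$ choices of pair and prefix. So with probability at least $1-2^{-\ell}$, a suitable row exists for all of them. Fix such a table.

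**The encoder.** Start with the empty prefix. In each round, first test the $J$ full extensions of the current prefix $u$. If a representative lies in $C^+$, choose that extension and finish. Otherwise estimate $p$ on all extensions of length below $P$ supplied by the rows, and move to the one with the largest estimate. If there is no such extension, stop without output. The record lists the row and the end position chosen in each round.

Every output passes the membership test. There are at most $P$ rounds and $JP^2$ estimates. Each estimate concerns a convex set with a separation oracle. Using $\zeta=2^{-P-\ell-3}$, we can ensure with probability $1-2^{-\ell}$ that all of them satisfy
$$|\tilde p-p|\le p/4+2^{-\ell-3}.$$
The total work is $\ell^{O(1/\eta)}$.

**The length.** Assume the estimates are this accurate. Initially $p(u)\ge2^{-\ell-1}$, and while this holds the additive error is at most $p(u)/4$.

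In a round that does not finish, (b) holds for some row. That extension has $\tilde p\ge(3G-1)p(u)/4\ge Gp(u)/2$. The chosen extension $u'$ thus satisfies
$$\tfrac54p(u')+\tfrac14p(u)\ge\tfrac G2p(u),\qquad\text{so}\qquad p(u')\ge\tfrac G4p(u).$$
Since $p\le1$, the encoder finishes within $1+\log_2(2/\gamma(C))/\log_2(G/4)$ rounds. Each round costs
$$\lceil\log_2J\rceil+\lceil\log_2P\rceil\le\log_2(G/4)+18\log_2\ell\le(1+\eta)\log_2(G/4)$$
bits. Multiplying gives the stated length. The record is self-delimiting, because its last end position is $P$.

**The decoder.** For each row, precompute the partial sums of the binary expansion of each coordinate. Each piece of a spliced coordinate is a difference of two such sums. There are at most $n$ pieces plus one per round, and one quantile evaluation per coordinate completes the decoding. □

### B.2 Proof of Theorem 3

*Proof.* Put $\tau=1/(2r)$. Round each coordinate of $z$ toward zero, on a grid of spacing $\tau2^{-\ell}/(2\sqrt r)$. The result $z'$ lies in $\mathcal Z$, and $z'-z\in(\tau/2)K$.

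For each $v\in\{1,1+\frac1r,\dots,2\}$, define
$$C=\frac{z'+(1-\tau)K}{\sqrt v},\qquad C^+=\frac{z'+(1-\tau/2)K}{\sqrt v}.$$
Over all heads, grid points and values of $v$, there are $2^{O(\ell^2)}$ such pairs. Each $C$ contains a ball of radius $2^{-\ell-1}$ whose center has norm at most $\sqrt r$, so $\gamma(C)\ge2^{-O(\ell^2)}$. Each $C^+$ contains all points within $2^{-\ell}/(8r)$ of $C$. Theorem 2 therefore applies with a size parameter $O(\ell^2)$, and certificate evaluations supply both oracles.

Run its encoder for every $v$, keep the shortest record, and prefix the index of $v$. If the record decodes to $x$, set $\hat z=\sqrt v\,x$. Then
$$\hat z-z\in(1-\tau/2)K+(\tau/2)K=K.$$
This proves (i) and (iii).

For (ii), take the smallest allowed $v\ge1+D$. Let $Y=z'+(1-\tau)X$ with $X\sim\nu$. Since $X$ is centered, $\mathbb E\|Y\|^2\le r(1+D)\le rv$. Also $h(Y)=h(\nu)+r\ln(1-\tau)\ge h(\nu)-1$.

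The variable $Y/\sqrt v$ is supported on $C$, so
$$\ln\frac1{\gamma(C)}\le\mathrm{KL}\big(Y\,\|\,\mathcal N(0,vI)\big)=-h(Y)+\frac r2\ln(2\pi v)+\frac{\mathbb E\|Y\|^2}{2v}.$$
Because $v\le1+D+1/r$, the right side is at most
$$R_0\ln2+\frac r2\ln(1+D)+\frac32 .$$
The length bound of Theorem 2 now gives (3). □

The proof uses only that $K$ is closed, convex and symmetric, contains the stated ball, and has a separation oracle.

### B.3 Proof of Proposition 2

*Proof.* Take $d=r$, $U=I$ and $T=\varepsilon=1$. Let $e$ range over a net of the unit sphere with angular radius $1/r$ and size $2^{O(r\log r)}$. Let $Q_e$ be the ball of radius $(rD_0)^{-1/2}$ together with the point $\sqrt r\,e$. Then
$$K_e=\{\delta:\|\delta\|^2\le rD_0,\ |\langle e,\delta\rangle|\le r^{-1/2}\},$$
so $D\le D_0$.

A code that knows $e$ can store $\langle e,z\rangle$ to accuracy $r^{-1/2}$ using $r$ levels. It can then cover the orthogonal section of $\mathcal Z$ by balls of radius $(rD_0-1/r)^{1/2}$. By Rogers (1963), an $n$-dimensional ball of radius $a>1$ is covered by $O(n^{5/2}a^n)$ unit balls. Hence
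$$R^*\le\tfrac r2\log_2(1/D_0)+O(\log r).$$

Now consider one decoder for all these heads. For each $e$, its range contains a point of $\sqrt r\,e+K_e$. The angle $\psi$ between this point and $e$ satisfies $\tan\psi\le\sqrt{D_0}/(1-1/r)$. The directions of the codewords therefore cover the sphere by caps of an angular radius $\psi'<\pi/2$ with
$$\sin\psi'\le\big(1+O(1/r)\big)\sqrt{D_0/(1+D_0)}.$$
Each cap has normalized measure at most $\sin^{r-1}\psi'$. Some record must thus have at least $\frac r2\log_2(1+1/D_0)-O(1)$ bits. Subtracting the bound on $R^*$ proves the claim. □

### B.4 Proof of Corollary 1

*Proof.* In whitened coordinates the cache is $g\sim\gamma$ on $\mathbb R^{Nr}$. Let $K'$ be the image of $K^N$ in these coordinates. Partition the event on which the summary is certified according to its value. Two caches in the same class differ by an element of $2K'$.

Classes of measure below $\alpha2^{-M}$ have total measure at most $\alpha$. Thus $\gamma(g+2K')\ge\alpha2^{-M}$ with probability at least $1-2\alpha$. For such $g$, apply Theorem 2 with an independent table to the single pair $C=g+2K'$ and $C^+=g+(2+\eta)K'$. □

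## C Reading Without Reconstruction

*Proof of Theorem 4.* Put $n=d/2$ and $\omega_m=e^{i\theta_m}$. Number the entries $0,\dots,N-1$, and let $\tilde q=\rho(t)q$ be the rotated query. Regard $U$ as an $n\times r$ complex matrix. The logit of entry $j$ is
$$\sum_{a=1}^r\hat z_{j,a}\operatorname{Re}g_a(j),\qquad g_a(j)=\sum_{m=1}^n\overline{\tilde q_m}\,U_{m,a}\,\omega_m^{\,j}. \tag{9}$$

Let $\Delta(x)=\prod_m(1-\omega_mx)$. As formal power series,
$$\sum_{j\ge0}g_a(j)x^j=\sum_m\frac{\overline{\tilde q_m}\,U_{m,a}}{1-\omega_mx}=\frac{A_a(x)}{\Delta(x)},\qquad\deg A_a<n.$$
Add the fractions along a balanced binary tree, using FFT multiplication. This computes each $A_a$ in $O(d\log^2d)$ operations. Since $\Delta(0)=1$, Newton iteration computes $\Delta^{-1}\bmod x^n$ once, in $O(d\log d)$ operations.

Given a numerator $A$ of degree below $n$, form
$$B=A\Delta^{-1}\bmod x^n,\qquad A'=(A-B\Delta)/x^n.$$
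Then $A'$ is a polynomial of degree below $n$, and $A/\Delta=B+x^nA'/\Delta$. Two polynomial multiplications thus produce the next $n$ values of $g_a$ and the numerator for the remaining values.

Repeat this $\lceil N/n\rceil$ times for each $a$, accumulating (9) block by block. The total cost is $O(Nr\log d+rd\log^2d)$. □

## D Unbounded Horizons

*Proof of Theorem 5.* Put $n=d/2$ and $\xi=U\delta$.

**(i)** The constraint in (4) gives $\sum_my_m|q_m|^2\le1$ on $Q$. By Cauchy–Schwarz, at every offset,
$$|\langle q,\rho(-L)\xi\rangle|\le\sum_m|q_m||\xi_m|\le\Big(\sum_mw_m|\xi_m|^2\Big)^{1/2}.$$

**(ii)** By Kronecker's theorem, the rotations $\rho(-L)$ with $L\ge0$ are dense in the torus of band phases. Hence $\delta\in K$ implies
$$\sum_m\|W_mx\|\,|\xi_m|\le\varepsilon\|x\|\quad\text{for all }x. \tag{10}$$

Program (4) is strictly feasible. Its positive feasible points are bounded because each $W_m\ne0$, so it has an optimum. The optimality conditions give a matrix $X\succeq0$ with $\operatorname{Tr}(W_mXW_m^\top)=w_m$ for every $m$. Complementary slackness gives $\operatorname{Tr}X=\sum_my_mw_m=n$.

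A centered Gaussian vector with covariance eigenvalues $v_i$ has norm $(\sum_iv_ig_i^2)^{1/2}$, where the $g_i$ are standard Gaussians. This is at least $\sum_iv_i|g_i|/(\sum_iv_i)^{1/2}$. Its expected norm is therefore at least $(\frac2\pi\sum_iv_i)^{1/2}$.

Take $x\sim\mathcal N(0,X)$ in (10). Then $\mathbb E\|W_mx\|\ge\sqrt{2w_m/\pi}$ and $\mathbb E\|x\|\le\sqrt n$, so
$$\sum_m\sqrt{w_m}\,|\xi_m|\le\varepsilon\sqrt{\pi n/2}.$$

In the coordinates $\sqrt{w_m}\,\xi_m$, this set has volume $(2\pi)^n(\varepsilon^2\pi n/2)^n/(2n)!$, and $E$ has volume $\pi^n\varepsilon^{2n}/n!$. Also $(2n)!/n!\ge\exp\int_n^{2n}\ln x\,dx=(4n/e)^n$. Hence
$$\frac{\operatorname{vol}K}{\operatorname{vol}E}\le\frac{(\pi n)^n\,n!}{(2n)!}\le\Big(\frac{\pi e}4\Big)^n .$$
The bound on $R^*$ follows from Theorem 1 and $\frac12\log_2(\pi e/4)<0.55$.

**(iii)** Under the hypothesis, the maximum-entropy law for $E$ is uniform. By (8), its value of $R_0$ is at most $R_E+\frac12\log_2d+1$. Apply the proof of Theorem 3 to $E$, and use (i). □
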